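\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{lemA}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\sC}{\mathsf C}
\newcommand{\sD}{\mathsf D}
\newcommand{\fm}{\mathfrak m}
\allowdisplaybreaks

\title{A sharp threshold for multi-scale lead-lag estimation\\ under sparse Poisson and Lo--MacKinlay sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
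We determine how sparsely two assets may be observed before their lead-lag time at a given scale ceases to be estimable in the model of Hayashi and Koike. Prices are observed without noise at independent Poisson or Lo--MacKinlay times, the volatilities are positive and H\"older continuous, and the correlation at the given scale is bounded away from zero. At the scale $1/W$ the answer depends on one explicit quantity $\cI$. If $\cI\ge(2+\varepsilon)\log W$, a new estimator has error $o_p(1/W)$. If $\cI\le(2-\varepsilon)\log W$, no estimator is consistent, even in a Gaussian submodel. For equal intensities the critical sample size has order $W^{3/4}(\log W)^{-1/4}$, whereas the earlier theory needs $W^{1-o(1)}$ observations. Under a further condition, which always holds near the threshold, the estimator is asymptotically normal and attains the local minimax bound of the submodel.
\end{abstract}

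\section{Introduction}

Traders act over very different horizons, so one asset may lead another at one time scale and lag it at the next. The fastest traders react in a small fraction of the typical time between two recorded prices. This paper asks how far below the mean duration a lead-lag relationship can be resolved.

For a single lead-lag time in continuous time, Hoffmann, Rosenbaum and Yoshida \cite{HRY} constructed a consistent estimator from non-synchronous data, and Chiba \cite{Chiba} treated fractional driving processes. Koike \cite{Koike} showed that $n^{-3/2}$ is the optimal rate for a small lag between two Brownian motions observed at $n$ equidistant times. More recently, Shiotani, Hayashi and Koike \cite{SHK} studied lags between the time stamps themselves. Each of these works concerns a single lag.

A model with one lag $\theta_j$ for each dyadic frequency band was introduced by Hayashi and Koike \cite{HK1}. Their subsequent paper \cite{HK2} is the closest earlier work, and it contains the strongest result we know for this model. Let $\tau_N$ be the finest resolution. Theorem 2 of \cite{HK2} states that, for fixed $j$, the lag $\theta_j$ can be estimated with error $O_p(\tau_N)$. It assumes that the longest duration is $O_p(\tau_N^\xi)$ for every $\xi<1$, so each asset must be observed at least $\tau_N^{-1+o(1)}$ times. This is a strong requirement. In the empirical part of \cite{HK2}, $\tau_N$ is 100 microseconds, while 50,000 quotes in six hours correspond to a mean duration of about 0.4 seconds.

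Our main contribution is to replace this requirement by a sharp condition when the sampling times are independent and memoryless. This class consists of Poisson sampling and the scheme of Lo and MacKinlay \cite{LM}, and it includes both examples given in \cite{HK2}. For fixed $j$ and equal intensities $n$, we find an explicit critical intensity
\[
n_c\asymp\tau_N^{-3/4}|\log\tau_N|^{-1/4}.
\]
If $n\ge(1+\varepsilon)n_c$ and the volatilities are positive and H\"older continuous, our estimator has error $o_p(\tau_N)$. If $n\le(1-\varepsilon)n_c$, no estimator is consistent. Equivalently, the finest scale that $n$ observations resolve has order $n^{-4/3}(\log n)^{-1/3}$. The general statements allow unequal intensities and levels $j$ that vary with $N$. We also obtain a central limit theorem with optimal variance when the sampling is sparse enough relative to the smoothness of the volatilities. As in \cite{HK2}, leverage effects are allowed and the other bands are arbitrary. Unlike \cite{HK2}, we need positive volatilities, and we do not cover every scheme satisfying the abstract sampling condition of that paper.

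Several ingredients have precedents. Shapiro and Silverman \cite{SS} showed that Poisson sampling avoids aliasing. Maximizing a filtered cross-correlation is the method of Knapp and Carter \cite{KC}, and threshold effects in delay estimation were analysed by Weiss and Weinstein \cite{WW}. For a known template, see \cite{ERW} on recovery from few random measurements and \cite{RBO} on a sharp logarithmic threshold. Our impossibility proof uses the truncated second moment method; see \cite{WXY} for a related application. The approximation of volatilities on blocks follows \cite{HK2}.

The difficulty specific to this model is that the two prices need not be semimartingales in a common filtration, while the threshold depends on the exact constant in a tail bound. We therefore condition on the price paths and draw the required independence from the sampling times.

Section \ref{sec:setting} describes the model and Section \ref{sec:est} the estimators. The results are stated in Section \ref{sec:theory} and summarized in Section \ref{sec:conc}. Section \ref{sec:proofs} contains the proofs, and the Appendix collects the properties of the sampling schemes that they use.

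\section{Setting}\label{sec:setting}

Put $\tau_N=2^{-N-1}$ and $\Lambda_l=\{\lambda:2^l\pi<|\lambda|\le2^{l+1}\pi\}$, and write $\cF g(\lambda)=\int g(t)e^{-i\lambda t}dt$. Following \cite{HK1,HK2}, let $B=(B^1,B^2)$ be a Gaussian process whose components are two-sided standard Brownian motions, with
\[
E\Big[\int g\,dB^1\int g'\,dB^2\Big]=\frac1{2\pi}\int\cF g\,\overline{\cF g'}\,f_N\,d\lambda,\qquad
f_N(\lambda)=\sum_{j=1}^{N+1}R_je^{-i\theta_j\lambda}1_{\Lambda_{N-j+1}}(\lambda),
\]
for real $g,g'\in L^2(\mathbb R)$. Here $|R_j|\le1$ and $|\theta_j|<\delta$. Such a process exists by \cite[Proposition 2]{HK1}. Level $j$ corresponds to the time scale $1/W$, where
\[
W=W_j=2^{N-j+1}.
\]
The log prices are $X^\nu_t=X^\nu_0+\int_0^t\sigma^\nu_sdB^\nu_s$ for $\nu=1,2$. Each $\sigma^\nu$ is adapted to a filtration in which $B^\nu$ is a Brownian motion. No relation between the two filtrations is assumed.

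Asset $\nu$ has a locally finite set of sampling times in $\mathbb R$. Let $\Pi^\nu$ be the collection of intervals $I=(s,t]$ between consecutive ones, and write $|I|=t-s$ and $X^\nu(I)=X^\nu_t-X^\nu_s$. The whole observation window is $[0,T]$, with $T>\delta$. As the initial prices are unrestricted, we take the data to be the sampling times in $[0,T]$ and the returns $X^\nu(I)$ with $I\subset[0,T]$. Everything except $T$ and $\delta$ may depend on $N$.

\section{Construction of the estimators}\label{sec:est}

Fix a level $j$. Let $n_\nu$ be the sampling intensity of asset $\nu$, which we treat as known, and label the assets so that $n_1\le n_2$. Set $k=\lceil\log W\rceil$ and $M=\lceil e^{\sqrt k}\rceil$.

A heuristic count motivates the construction. A return responds fully to frequencies of order $W$ only if its duration is of order $1/W$. When $n_1=n_2=n\ll W$, each asset has about $n^2/W$ such returns. At a given lag, about $n^4/W^3$ pairs of them are aligned to within $1/W$, which explains the exponent $3/4$. Longer returns are more numerous and individually less informative, and they contribute logarithmic factors. Taking wavelet coefficients of the linearly interpolated prices turns out to weight all durations correctly.

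We use the smoothed Littlewood--Paley wavelet
\[
\psi(t)=\frac{\sin((2\pi-k^{-1})t)-\sin((\pi+k^{-1})t)}{\pi t}\Big(\frac{\sin(t/k^2)}{t/k^2}\Big)^k .
\]
If $n_1\le W^{7/8}$, we discard the intervals of $\Pi^1$ shorter than $M/W$. All other intervals of $\Pi^1$ and $\Pi^2$ are called \emph{retained}. The wavelet coefficients are
\[
D^\nu(u)=\sum_{I\in\Pi^\nu\text{ retained},\ I\subset[0,T]}\frac{X^\nu(I)}{|I|}\int_I\sqrt W\,\psi(W(s-u))\,ds .
\]
To standardize them, divide the window into the cells $U_m=(mT/M,(m+1)T/M]$, $0\le m<M$, and let
\[
\widehat\sigma^\nu_m=\Big(\frac1{|U_m|}\sum_{I\in\Pi^\nu,\ I\subset U_m}X^\nu(I)^2\Big)^{1/2}.
\]
For $d\in\mathbb Z$, let $\mathcal M_d$ be the set of $m$ for which both $m$ and $m+d$ lie in $\{3,\dots,M-4\}$. With the convention $1/0=0$, define
\[
\widehat S_d(\theta)=\sum_{m\in\mathcal M_d}\frac{W}{\widehat\sigma^1_m\widehat\sigma^2_{m+d}}\int_{U_m}D^1(u)D^2(u+\theta)\,du,\qquad d(\theta)=\lfloor M\theta/T\rfloor .
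\]
The estimator is obtained in two steps, taking the smallest maximizer in case of ties.
\begin{enumerate}
\item Let $\widetilde\theta_j$ maximize $|\widehat S_{d(\theta)}(\theta)|/\sqrt{T-|\theta|}$ over the grid $(kW)^{-1}\mathbb Z\cap[-\delta,\delta]$.
\item Let $\widehat\theta_j$ maximize $|\widehat S_{d(\widetilde\theta_j)}(\theta)|$ over $|\theta-\widetilde\theta_j|\le1/(10W)$.
\end{enumerate}

\section{Asymptotic theory}\label{sec:theory}

\begin{assumption}\label{as:vol}
There are constants $\gamma\in(0,1/2)$, $K\ge1$ and $\underline R>0$ such that $|R_j|\ge\underline R$ at the level under study, and
\[
K^{-1}\le\sigma^\nu_t\le K,\qquad|\sigma^\nu_t-\sigma^\nu_s|\le K|t-s|^\gamma\qquad(s,t\in[0,T],\ \nu=1,2).
\]
\end{assumption}

\begin{assumption}\label{as:samp}
$\Pi^1$, $\Pi^2$ and $(B,\sigma^1,\sigma^2)$ are independent, and one of the following holds.

(i) The sampling times of asset $\nu$ form a Poisson process of intensity $n_\nu$. In this case we put $h=0$.

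(ii) For some $h\in(0,\tau_N]$, the points of $h\mathbb Z$ are sampling times of asset $\nu$ independently, each with probability $n_\nu h\in(0,1]$.
\end{assumption}

The two examples in \cite{HK2} are case (ii) with $\tau_N/h$ and $n_\nu h$ fixed; $n_\nu h=1$ gives equidistant sampling.

Let $\ell_\nu$ be a generic duration. It is exponential or geometric, with mean $1/n_\nu$. Sampling attenuates the frequency $\lambda$ by the factor
\begin{equation}\label{eq:A}
A_\nu(\lambda)=n_\nu E\Big[\frac{4\sin^2(\lambda\ell_\nu/2)}{\lambda^2\ell_\nu}\Big]
=\frac{\lambda_h^2}{\lambda^2}\,\Phi\Big(\frac{(1-n_\nu h)\lambda_h^2}{n_\nu^2}\Big),\qquad\Phi(y)=\frac{\log(1+y)}y,
\end{equation}
where $\lambda_h=(2/h)\sin(\lambda h/2)$, $\lambda_0=\lambda$ and $\Phi(0)=1$; see Lemma \ref{A:mom}. Define
\[
\cI_j(\theta)=\frac{R_j^2(T-|\theta|)}{2\pi}\int_{\Lambda_{N-j+1}}A_1A_2\,d\lambda,\qquad
\cJ_j(\theta)=\frac{R_j^2(T-|\theta|)}{2\pi}\int_{\Lambda_{N-j+1}}\lambda^2A_1A_2\,d\lambda,
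\]
and write $\cI_j=\cI_j(\theta_j)$ and $\cJ_j=\cJ_j(\theta_j)$.

The first result describes the contrast maximized in step 1. It is a quantitative counterpart of \cite[Theorem 1]{HK2}. Put
\[
\widehat\rho_j(\theta)=\frac{\widehat S_{d(\theta)}(\theta)}{\sqrt{\cI_j(\theta)/R_j^2}},\qquad
\phi_j(t)=\frac{\int_{\Lambda_{N-j+1}}A_1A_2\cos(\lambda t)\,d\lambda}{\int_{\Lambda_{N-j+1}}A_1A_2\,d\lambda}.
\]
The constants $W_*$ and $c$ in the next two theorems depend only on $T,\delta,K,\gamma,\underline R$ and $\varepsilon$.

\begin{theorem}\label{th:contrast}
Under Assumptions \ref{as:vol}--\ref{as:samp}, for every $\varepsilon>0$ there is $W_*$ with the following property. If $W\ge W_*$ and $\cI_j\ge\log W$, then for all $|\theta|\le\delta$ and $0\le x\le2\log W$,
\[
P\Big(\big|\widehat\rho_j(\theta)-\sgn(R_j)\sqrt{\cI_j}\,\phi_j(\theta-\theta_j)\big|>\sqrt{2x}+\varepsilon\sqrt{\cI_j}\Big)\le5e^{-x}.
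\]
\end{theorem}

The main result concerns the estimator itself.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:vol}--\ref{as:samp} hold, and let $\cI_j\ge(2+\varepsilon)\log W$ for a fixed $\varepsilon>0$.

{\rm(a)} There are $c>0$ and $W_*$ such that $P(W|\widehat\theta_j-\theta_j|>1/8)\le W^{-c}$ whenever $W\ge W_*$.

{\rm(b)} If $W\to\infty$, then
\[
W(\widehat\theta_j-\theta_j)=O_p\big(\cI_j^{-1/2}+(n_1\wedge W)^{-\gamma}\big)=o_p(1).
\]

{\rm(c)} If $W\to\infty$ and $\cI_j=o((n_1\wedge W)^{2\gamma})$, then $n_1/W\to0$ and
\[
\sqrt{\cJ_j}\,(\widehat\theta_j-\theta_j)\to^dN(0,1).
\]
\end{theorem}

\begin{rmk}
For fixed $j$, part (b) gives $\widehat\theta_j-\theta_j=o_p(\tau_N)$. For the two sampling schemes of \cite{HK2} it gives $O_p(\tau_N^{1+\gamma})$. Since the $W_j$ are dyadic, the bound in (a) can be summed over $j$. Hence all levels with $W_j\ge w\ge W_*$ that satisfy the hypotheses are located simultaneously, with probability $1-O(w^{-c})$.
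\end{rmk}

\begin{rmk}
Parts (b) and (c) remain true if $K$ is replaced by a tight sequence of random variables: stop each $\sigma^\nu$ in its own filtration, as in \cite{HK2}. The hypothesis of the theorem forces $n_1\ge W^{1/2-o(1)}$, so the condition in (c) holds for every $\gamma$ when $\cI_j=W^{o(1)}$. If $n_1\le W^{1-\alpha}$ with $\alpha>0$, then $\cI_j=O(n_1^{1-\alpha/2})$, and the condition holds for $\gamma>1/2-\alpha/4$.
\end{rmk}

We next show that neither the constant $2$ nor the variance $1/\cJ_j$ can be improved. Consider the submodel in which $\sigma^1=\sigma^2\equiv1$, $R_j=R$ is fixed and known with $0<|R|<1$, and $R_l=0$ for $l\ne j$. Let $P_\theta$ be the law of the data when $\theta_j=\theta$. Let $P_\varnothing$ be their law when $B^1$ and $B^2$ are independent.

\begin{theorem}\label{th:lower}
Let Assumption \ref{as:samp} hold and let $W\to\infty$.

{\rm(a)} Let $\Theta\subset(-\delta,\delta)$ be a fixed interval of positive length. If $\sup_{\theta\in\Theta}\cI_j(\theta)\le(2-\varepsilon)\log W$ for a fixed $\varepsilon>0$, then
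\[
\Big\|\frac1{|\Theta|}\int_\Theta P_\theta\,d\theta-P_\varnothing\Big\|_{\rm TV}\to0 .
\]
Moreover, for every sequence of estimators $\check\theta$ and every fixed $\eta>0$,
\[
\limsup\frac1{|\Theta|}\int_\Theta P_\theta(|\check\theta-\theta|\le\eta)\,d\theta\le\frac{2\eta}{|\Theta|}.
\]
In particular, no estimator is consistent at every point of $\Theta$.

{\rm(b)} Fix $\vartheta\in(-\delta,\delta)$ and $z>0$. Suppose that $\cI_j(\vartheta)\ge\log W$ and $n_1/W\to0$, and put $\cJ=\cJ_j(\vartheta)$. Then
\[
\liminf\ \inf_{\check\theta}\ \sup_{|\theta-\vartheta|\le z/\sqrt\cJ}E_\theta\big[\{\cJ(\check\theta-\theta)^2\}\wedge4z^2\big]\ge\frac1{1+\pi^2/z^2}.
\]
\end{theorem}

Theorem \ref{th:main}(c) holds along arbitrary sequences of lags. Under its hypotheses, $\widehat\theta_j$ therefore attains the last bound as $z\to\infty$. For equal intensities the threshold takes the following form.

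\begin{corollary}\label{cor}
Let Assumptions \ref{as:vol}--\ref{as:samp} hold with $n_1=n_2=n$, let $R_j$ and $\theta_j$ be fixed, and let $W\to\infty$. Put
\[
n_c=\Big(\frac{192\,\pi^4\,W^3}{7R_j^2(T-|\theta_j|)\log W}\Big)^{1/4}.
\]
If $\liminf n/n_c>1$, then $\widehat\theta_j-\theta_j=o_p(1/W)$. If $\limsup n/n_c<1$ and $|R_j|<1$, then in the submodel no estimator is consistent throughout any neighbourhood of $\theta_j$.
\end{corollary}

\section{Conclusion}\label{sec:conc}

Under Assumptions \ref{as:vol}--\ref{as:samp}, estimation of the lag at scale $1/W$ has a sharp transition at $\cI_j=2\log W$. Above it, the error is negligible compared with the scale. Below it, no estimator improves asymptotically on a blind guess in the Gaussian submodel. The transition occurs far below the mean duration. These results are asymptotic, and several error terms decay very slowly, so we make no claim about finite samples. Microstructure noise and dependent time stamps, which carry information of their own \cite{SHK}, are not treated.

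\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

We multiply all times by $W$ and all prices and Brownian motions by $\sqrt W$, and keep the same symbols. The window becomes $[0,L]$ with $L=TW$, the intensities become $p_\nu=n_\nu/W$, and $h\le1/2$. The volatilities satisfy $|\sigma^\nu_t-\sigma^\nu_s|\le K(|t-s|/W)^\gamma$, and $A_\nu$ is given by \eqref{eq:A} with $p_\nu$ in place of $n_\nu$. The cross-spectral density $f$ has modulus at most one, vanishes outside $[-\pi/h,\pi/h]$, and equals $Re^{-i\theta_j\lambda}$ on $\Lambda_0$, where $R=R_j$.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mathbb R)$, and $\|\cdot\|_s$ to $L^s(P)$. Write $B^\nu[g]=\int g\,dB^\nu$ and $X^\nu[g]=\int g\,dX^\nu$. Then $E[B^1[g]B^2[g']]=\langle Fg,g'\rangle$, where $F$ is the Fourier multiplier with symbol $f$. Let $\cX$ be the $\sigma$-field generated by $(B,\sigma^1,\sigma^2)$. Let $\mathcal B$ be the space of real $L^2$ functions with spectrum in $\Lambda_0$. Set
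\begin{gather*}
e_I=|I|^{-1/2}1_I,\qquad\omega(l)=l\wedge l^{-1},\qquad a_\nu=p_\nu^2\log(1+p_\nu^{-2}),\qquad V=Wa_1a_2,\\
v_r=\frac1{2\pi}\int_{\Lambda_0}\lambda^{2r}A_1A_2\,d\lambda,\qquad n_*=n_1\wedge W,\qquad b=\frac{k^4}{p_1\wedge1}.
\end{gather*}

The symbols $\lesssim$ and $\asymp$ hide constants depending only on the fixed constants of the theorems, and $x\lessapprox y$ means $x\lesssim k^Cy$ for such a constant $C$. All estimates are for large $W$ and are uniform in the remaining parameters. Note that $M=W^{o(1)}$, while every positive power of $M$ dominates every power of $k$.

By Lemma \ref{A:mom}, $v_r\asymp a_1a_2$, and
\[
\cI_j=R^2(L-|\theta_j|)v_0\asymp V,\qquad\cJ_j=W^2R^2(L-|\theta_j|)v_1 .
\]
We shall always have $V\gtrsim k$. Since $a_1\le a_2\le1$, this gives $a_1\ge1/W$, and hence
\begin{equation}\label{eq:b}
n_*\ge W^{1/2-o(1)},\qquad b\le W^{1/2+o(1)}.
\end{equation}

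An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(W^{-c})$ for every $c$. A random variable $Y$ is \emph{negligible} if $\|Y\|_s=O(W^{-c})$ for all fixed $s$ and $c$. Put $q=k^2$. We write $Y\prec y$ if $Y$ is the sum of a negligible variable and a variable whose $L^q$ norm is $\lessapprox y$. When $y\ge W^{-C}$, this implies that $\|Y\|_2\lessapprox y$ and, by Markov's inequality, that $|Y|\lessapprox y$ w.o.p.

We use two standard facts. First, for deterministic $g$, bounded adapted $\eta$ and $s\ge2$, the Burkholder--Davis--Gundy inequality \cite[Proposition 4.2]{BY} gives
\begin{equation}\label{eq:bdg}
\Big\|\int g\,\eta\,dB^\nu\Big\|_s\le C\sqrt s\,\|g\|\,\|\eta\|_\infty.
\end{equation}
Second, the map $(g,g')\mapsto B^1[g]+B^2[g']$ has norm at most $\sqrt2$ on $\mathfrak H=L^2(\mathbb R)\oplus L^2(\mathbb R)$. The Wick product of order $i$ therefore extends to a linear map $\mathbb I_i:\mathfrak H^{\otimes i}\to L^2(P)$ of norm at most $\sqrt{2^ii!}$. Hypercontractivity gives $\|\mathbb I_i(\kappa)\|_s\le s^{i/2}\|\mathbb I_i(\kappa)\|_2$; see \cite[Chapters 3--5]{Janson}. Thus
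\begin{equation}\label{eq:wick}
\mathbb I_i(\kappa)\prec\|\kappa\|\qquad(1\le i\le4).
\end{equation}

The function $\cF\psi$ is the indicator of $\{\pi+k^{-1}\le|\lambda|\le2\pi-k^{-1}\}$ convolved $k$ times with the uniform density on $[-k^{-2},k^{-2}]$. So $\psi\in\mathcal B$, $0\le\cF\psi\le1$, $|(\cF\psi)'|\lesssim k^2$, and $\cF\psi=1$ on $\Lambda_0$ outside a set of measure $O(1/k)$. For $r\le3$ the derivative $\psi^{(r)}$ is uniformly bounded, and
\begin{equation}\label{eq:decay}
|\psi^{(r)}(t)|\lesssim(k^2/|t|)^{k-3}\qquad(|t|\ge k^3).
\end{equation}
The primitive of $\psi$ in $\mathcal B$ is also uniformly bounded and vanishes at $\pm\infty$. Hence both $\psi$ and this primitive have $L^1$ norm $\lesssim k^3$. With $\psi_u=\psi(\cdot-u)$, it follows that
\begin{equation}\label{eq:l1}
\int|\langle e_I,\psi_u\rangle|\,du\lesssim k^3\sqrt{\omega(|I|)}.
\end{equation}

\subsection{Proof of Theorem \ref{th:contrast}}

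Let $Q_\nu$ be the orthogonal projection onto the closed span of the $e_I$ with $I\in\Pi^\nu$ retained, and let $\bar Q_\nu=E[Q_\nu]$. Define $A_1^*$ by restricting the expectation in \eqref{eq:A} to retained durations. When intervals are discarded we have $p_1\le W^{-1/8}$, so Lemma \ref{A:mom} gives $A_1-A_1^*\lesssim p_1^2\log M\lesssim a_1k^{-1/2}$ on $\Lambda_0$. In all cases, therefore,
\begin{equation}\label{eq:approx}
\int_{\Lambda_0}\big|A_1^*A_2(\cF\psi)^s-A_1A_2\big|\,d\lambda=o(a_1a_2)\qquad(s=2,4).
\end{equation}
Put
\[
\varrho(t)=\frac1{2\pi}\int A_1^*A_2(\cF\psi)^2\cos(\lambda t)\,d\lambda .
\]
By \eqref{eq:approx}, Lemma \ref{A:mom} and an integration by parts, uniformly in $t$,
\begin{equation}\label{eq:rho}
\varrho(t)=v_0\{\phi_j(t)+o(1)\},\qquad|\phi_j(t)|\lesssim|t|^{-1},\qquad|\varrho^{(r)}(t)|\lesssim a_1a_2\quad(r\le3).
\end{equation}

Derivatives of the contrast will be needed for Theorem \ref{th:main}, so we treat them at the same time. Fix $r\in\{0,1,2,3\}$ and $|\theta|\le\delta W+1$. We consider only indices $m$ for which the $b$-neighbourhoods of $U_m$ and $U_m+\theta$ lie in $[0,L]$. These include all of $\mathcal M_d$ when $|d-d(\theta)|\le1$. Set
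\begin{gather*}
\chi_u=\partial_\theta^r\psi_{u+\theta},\qquad S_m=\partial_\theta^r\int_{U_m}D^1(u)D^2(u+\theta)\,du,\\
c(u)=\sigma^1_{u-b}\sigma^2_{u+\theta-b},\qquad c_m=c(\inf U_m).
\end{gather*}

Let $g^1_u$ be the part of $Q_1\psi_u=\sum_I\langle e_I,\psi_u\rangle e_I$ coming from intervals contained in $[u-b,u+b]$. Define $g^2_u$ in the same way from $Q_2\chi_u$ and $[u+\theta-b,u+\theta+b]$. Outside an event of probability at most $2e^{-k^4/4}$, both $[u-b,u-b/2]$ and $[u+b/2,u+b]$ contain sampling times of asset 1, and then every omitted interval avoids $(u-b/2,u+b/2)$. By \eqref{eq:decay}, $\|Q_1\psi_u-g^1_u\|$ is negligible. So is $\|Q_2\chi_u-g^2_u\|$.

Cut each cell into blocks $H$ of length between $3b$ and $6b$, and define
\[
\xi_H=\int_HX^1[g^1_u]X^2[g^2_u]\,du,\qquad\widetilde\xi_H=\int_HB^1[g^1_u]B^2[g^2_u]\,du,\qquad\zeta_H=\int_H\|g^1_u\|\|g^2_u\|\,du .
\]
By \eqref{eq:bdg}, $S_m-\sum_{H\subset U_m}\xi_H$ is negligible. Sampling times in disjoint sets are independent. Hence the pairs $(\xi_H,\widetilde\xi_H)$ form a 1-dependent sequence conditionally on $\cX$.

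\begin{lemma}\label{l:block}
We have $E[\zeta_H^2]\lessapprox a_1a_2b$, and $|\xi_H|\lessapprox\sqrt{V/M}$ w.o.p. For $H\subset U_m$,
\[
E[\xi_H^2+\widetilde\xi_H^2\mid\cX]\prec a_1a_2b,\qquad E[(\xi_H-c_m\widetilde\xi_H)^2\mid\cX]\prec M^{-2\gamma}a_1a_2b .
\]
\end{lemma}

\begin{proof}
We always have $\zeta_H\lesssim b$, which proves the first claim when $p_1\ge1$. Let $p_1<1$. By \eqref{eq:l1},
\begin{equation}\label{eq:g1}
\int_H\|g^1_u\|\,du\lesssim k^3\sum_I\sqrt{\omega(|I|)},
\end{equation}
where the sum is over the retained intervals in the $b$-neighbourhood of $H$. W.o.p.\ it has $O(k^4)$ terms, and $E\sum_I\omega(|I|)\lesssim a_1b$ by Lemma \ref{A:mom}. So the left side has second moment $\lessapprox a_1b$. Lemma \ref{A:proj} gives $E\|g^2_u\|^2\lesssim a_2$. Minkowski's inequality, conditionally on $\Pi^1$, now yields the first claim.

If $p_1\le W^{-1/8}$, each term of the sum in \eqref{eq:g1} is at most $M^{-1/2}$, so $\zeta_H\lessapprox M^{-1/2}$ w.o.p. Otherwise $\zeta_H\lesssim b\lessapprox W^{1/8}$ and $V\gtrsim W^{1/2}$. In both cases $\zeta_H\lessapprox\sqrt{V/M}$ w.o.p.

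Now condition on the sampling times, apply \eqref{eq:bdg} to each asset separately, and use H\"older's inequality. The conditional $L^{2q}$ norms of $\xi_H$ and $\widetilde\xi_H$ are $\lessapprox\zeta_H$. The two factors of $c_m$ are evaluated to the left of the supports of $g^1_u$ and $g^2_u$, at distance $O(W/M)$. So the conditional $L^{2q}$ norm of $\xi_H-c_m\widetilde\xi_H$ is $\lessapprox M^{-\gamma}\zeta_H$. Markov's inequality gives the bound on $|\xi_H|$. Minkowski's inequality for the integral over the sampling times gives the two displayed bounds.
\end{proof}

\begin{lemma}\label{l:mean}
We have
\[
\sum_{H\subset U_m}E[\xi_H\mid\cX]-R\varrho^{(r)}(\theta-\theta_j)\int_{U_m}c(u)\,du\prec a_1a_2|U_m|n_*^{-\gamma}.
\]
\end{lemma}

\begin{proof}
By independence of $\Pi^1$ and $\Pi^2$, the sum equals $\int_{U_m}X^1[Eg^1_u]X^2[Eg^2_u]\,du$. The functions $Eg^1_u$ and $Eg^2_u$ are supported in intervals of length $2b$. They differ negligibly from $\bar Q_1\psi_u$ and $\bar Q_2\chi_u$, so their norms are $\lesssim a_1$ and $\lesssim a_2$ by Lemma \ref{A:proj}. Since $(b/W)^\gamma\lessapprox n_*^{-\gamma}$, \eqref{eq:bdg} gives
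\[
X^1[Eg^1_u]X^2[Eg^2_u]-c(u)Y(u)\prec a_1a_2n_*^{-\gamma},\qquad Y(u)=B^1[\bar Q_1\psi_u]B^2[\bar Q_2\chi_u].
\]
As $f$ vanishes outside $[-\pi/h,\pi/h]$, Lemma \ref{A:proj} also gives $EY(u)=R\varrho^{(r)}(\theta-\theta_j)$.

It remains to bound $\int_{U_m}c\,(Y-EY)$. For any interval $U$, the kernel $\int_U\psi_u\otimes\chi_u\,du$ lies in $\mathcal B\otimes\mathcal B$. Its squared norm is $\iint_{U^2}\langle\psi_u,\psi_v\rangle\langle\chi_u,\chi_v\rangle\,du\,dv\lesssim|U|$. Applying $\bar Q_1\otimes\bar Q_2$ and \eqref{eq:wick}, we get
\[
\int_U(Y-EY)\prec a_1a_2\sqrt{|U|}.
\]
Bisect $U_m$ repeatedly until the pieces have length in $[1,2)$. At each generation, approximate $c$ on every piece by its value at the left endpoint. The initial approximation contributes $\prec a_1a_2\sqrt{|U_m|}$. The change at the generation with pieces of length $y\ge1$ contributes
\[
\prec\frac{|U_m|}y\Big(\frac yW\Big)^\gamma a_1a_2\sqrt y\le a_1a_2|U_m|W^{-\gamma}.
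\]
The final remainder obeys the same bound, because $Y(u)-EY(u)\prec a_1a_2$. There are $O(k)$ generations, and $\sqrt{|U_m|}\le|U_m|W^{-\gamma}$ since $\gamma<1/2$. The lemma follows.
\end{proof}

The next lemma identifies the constant in the threshold. It shows that the other bands do not increase the variance when the sampling is sparse.

\begin{lemma}\label{l:gauss}
Let $\widetilde S_m=\int_{U_m}B^1[Q_1\psi_u]B^2[Q_2\chi_u]\,du$ and $s_m^2=E[\Var(\widetilde S_m\mid B)]$. Then $s_m^2\lesssim a_1a_2|U_m|$. If $p_1\to0$, then $s_m^2=(1+o(1))|U_m|v_r$.
\end{lemma}

\begin{proof}
Write $U=U_m$ and $\cK g=\int_U\langle g,\psi_u\rangle\chi_u\,du$. Then $\cK g\in\mathcal B$ and $\|\cK g\|^2\lesssim\int_U\langle g,\psi_u\rangle^2du$. With the measure $\fm$ of the Appendix, Lemma \ref{A:proj} gives
\begin{equation}\label{eq:K}
\int\|\cK e_{(s,s+l]}\|^2\,\fm(ds)\lesssim|U|\,\omega(l).
\end{equation}
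The same statements hold for $\cK^*$. We split
\[
s_m^2=E[\Var(\widetilde S_m\mid B,\Pi^2)]+E\big[\Var(E[\widetilde S_m\mid B,\Pi^2]\mid B)\big].
\]

In the second term, $E[\widetilde S_m\mid B,\Pi^2]=\sum_{J\in\Pi^2}B^2[e_J]B^1[\bar Q_1\cK^*e_J]$. For fixed $J$ the summand has second moment $\lesssim a_1^2\|\cK^*e_J\|^2$. By \eqref{eq:K} and Lemma \ref{A:var}, the second term is $\lesssim a_1^2a_2|U|$. Here and below, the integrability required in Lemma \ref{A:var} follows from $\psi,\psi^{(r)}\in L^1$.

For the first term, write $\widetilde S_m=\sum_{I\in\Pi^1}G(I)$, where $G(I)=B^1[e_I]B^2[Q_2\cK e_I]$ for retained $I$ and $G(I)=0$ otherwise. For a fixed interval $I$ of retained length,
\begin{equation}\label{eq:G}
E[G(I)^2]=E\|Q_2\cK e_I\|^2+2E\langle Fe_I,Q_2\cK e_I\rangle^2\lesssim a_2\|\cK e_I\|^2 .
\end{equation}
By \eqref{eq:K} and Lemma \ref{A:var}, the first term is $\lesssim a_1a_2|U|$, which proves the first claim. The same lemma shows that it differs from $E\sum_IG(I)^2$ by $O(p_1^2a_2|U|)$.

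Now let $p_1\to0$. Then $a_1\to0$ and $p_1^2=o(a_1)$, so it suffices to evaluate $E\sum_IG(I)^2$. By Lemma \ref{A:decor}, \eqref{eq:K} and Lemma \ref{A:mom}, the second summand in \eqref{eq:G} contributes at most a constant times
\[
a_2|U|\,p_1E\Big[\frac{\omega(\ell_1)}{\log(e+\ell_1)}\Big]\lesssim a_2|U|\Big(p_1^2\log y+\frac{a_1}{\log y}\Big)\qquad(y\ge2).
\]
With $y=\log(1/p_1)$ this is $o(a_1a_2|U|)$. The first summand contributes
\[
\iint_{U^2}\langle\bar Q_1\psi_u,\psi_v\rangle\langle\bar Q_2\chi_u,\chi_v\rangle\,du\,dv=\int(|U|-|t|)_+\,\kappa_1(t)\kappa_2(t)\,dt,
\]
where $\cF\kappa_1=A_1^*(\cF\psi)^2$ and $\cF\kappa_2=\lambda^{2r}A_2(\cF\psi)^2$. By Plancherel's identity and Lemma \ref{A:mom},
\[
\int|t\kappa_1\kappa_2|\,dt\lesssim\|\cF\kappa_1\|\,\|(\cF\kappa_2)'\|\lesssim k^2a_1a_2=o(a_1a_2|U|).
\]
Finally, $\int\kappa_1\kappa_2\,dt=(1+o(1))v_r$ by \eqref{eq:approx}.
\end{proof}

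\begin{lemma}\label{l:main}
Let $w=(w_m)$ be $\cX$-measurable, with $|w_m|\le K^2$. Then
\[
\sum_mw_mS_m=R\varrho^{(r)}(\theta-\theta_j)\sum_mw_m\int_{U_m}c(u)\,du+Z(w)+\Delta,\qquad\Delta\prec Vn_*^{-\gamma},
\]
where $Z(w)$ is linear in $w$ and $E[Z(w)\mid\cX]=0$. With $s(w)^2=\Var(Z(w)\mid\cX)$, the following hold.

{\rm(i)} $s(w)^2-\sum_mw_m^2c_m^2s_m^2\prec M^{-\gamma}V$. In particular, $E[Z(w)^2]\lesssim V$, and $s(w)^2\lesssim V$ w.o.p.

{\rm(ii)} W.o.p., $P(|Z(w)|>\sqrt{2x}\,s(w)+M^{-1/11}\sqrt V\mid\cX)\le4e^{-x}$ for all $0\le x\le k^2$.

{\rm(iii)} If $s(w)^2/y\to^p1$ for a deterministic $y\asymp V$, then $Z(w)/\sqrt y\to^dN(0,1)$.
\end{lemma}

\begin{proof}
By Lemma \ref{l:block} there is $\beta\lessapprox\sqrt{V/M}$ such that $\xi_H^*=\xi_H1_{\{|\xi_H|\le\beta\}}$ differs negligibly from $\xi_H$. For $H\subset U_m$ put $z_H=w_m(\xi_H^*-E[\xi_H^*\mid\cX])$, and let $Z(w)=\sum_Hz_H$. The decomposition follows from Lemma \ref{l:mean}.

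(i) By 1-dependence, $s(w)^2$ is a sum of $O(W/b)$ conditional covariances of equal or adjacent blocks. By Lemma \ref{l:block}, replacing each $\xi_H^*$ by $c_m\widetilde\xi_H$ changes this sum by $\prec M^{-\gamma}V$. The covariances between different cells total $\prec Ma_1a_2b$. What remains is
\[
\sum_mw_m^2c_m^2\sum_{H\subset U_m}\eta_H .
\]
Here $\eta_H$ is $\Var(\widetilde\xi_H\mid\cX)$ plus twice the conditional covariance of $\widetilde\xi_H$ with the next block of the same cell, if there is one. The expectation of $\sum_{H\subset U_m}\eta_H$ differs negligibly from $s_m^2$.

Each $\eta_H$ is an integral of signed products of four variables $B^\nu[g]$. The integration is over two time variables, the sampling times and an independent copy of the sampling times. The corresponding integral of the products of the four norms $\|g\|$ is $\lesssim\max_{H'}E[\zeta_{H'}^2]$. Wick's formula thus gives
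\[
\eta_H-E\eta_H=\mathbb I_2(\kappa_{H,2})+\mathbb I_4(\kappa_{H,4}),\qquad\|\kappa_{H,i}\|\lessapprox a_1a_2b .
\]
The kernel $\kappa_{H,i}$ lies in the $i$-th tensor power of $L^2(H^+)\oplus L^2(H^++\theta)$, where $H^+$ is the $7b$-neighbourhood of $H$. It is therefore orthogonal to all but a bounded number of the kernels $\kappa_{H',i}$. By \eqref{eq:wick},
\[
\sum_{H\subset U_m}(\eta_H-E\eta_H)\prec a_1a_2\sqrt{b|U_m|}.
\]
Summing over $m$ gives an error $\prec V\sqrt{Mb/W}$. In view of \eqref{eq:b}, this proves (i).

(ii) By Lemma \ref{l:block}, $\sum_HE[z_H^2\mid\cX]\lessapprox V$ w.o.p. Work conditionally on $\cX$ on this event. Number the blocks consecutively and put $t=\lceil M^{1/4}\rceil$. Some residue class modulo $t$ carries at most a fraction $1/t$ of the last sum. Let $Z''$ be the sum of the $z_H$ in this class, and let $Z'=Z(w)-Z''$.

Group the terms of $Z'$ into the runs between consecutive members of the class. Then each of $Z'$ and $Z''$ is a sum of independent centred variables bounded by $M^{-1/5}\sqrt V$. The standard deviation of $Z''$ is at most $M^{-1/10}\sqrt V$, and that of $Z'$ is within this amount of $s(w)$. Bernstein's inequality \cite[Chapter 2]{BLM} says that a sum of independent centred variables bounded by $\beta'$, with variance $y$, exceeds $\sqrt{2xy}+\beta'x$ in modulus with probability at most $2e^{-x}$. Applying it to $Z'$ and to $Z''$ gives (ii).

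(iii) In the same decomposition, $Z''=o_p(\sqrt V)$. The conditional Lyapunov ratio of $Z'$ is $O_p(M^{-1/5})$, so the Berry--Esseen theorem applies.
\end{proof}

Finally we insert the estimated volatilities. Let $(\bar\sigma^\nu_m)^2$ be the average of $(\sigma^\nu)^2$ over $U_m$. For $|d-d(\theta)|\le1$, put $w^d_m=1/(\bar\sigma^1_m\bar\sigma^2_{m+d})$ if $m\in\mathcal M_d$, and $w^d_m=0$ otherwise. For $m\in\mathcal M_d$ we have $w^d_mc(u)=1+O(M^{-\gamma})$ on $U_m$. Hence
\begin{equation}\label{eq:Gamma}
\sum_mw^d_m\int_{U_m}c(u)\,du=(1+o(1))(L-|\theta|).
\end{equation}
If $p_1\to0$, Lemmas \ref{l:gauss} and \ref{l:main}(i) also give
\begin{equation}\label{eq:s}
s(w^d)^2=(1+o(1))(L-|\theta|)v_r\quad\text{w.o.p.}
\end{equation}

\begin{lemma}\label{l:weights}
There is an event $\Omega_0$ of overwhelming probability, not depending on $\theta$, $d$ or $r$, such that
\[
1_{\Omega_0}\Big|\widehat S^{(r)}_d(\theta)-\sum_mw^d_mS_m\Big|\le W^{-1/6}\big(W|\varrho^{(r)}(\theta-\theta_j)|+Vn_*^{-\gamma}+\sqrt V\big)\quad\text{w.o.p.}
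\]
The $L^2$ norm of the left side satisfies the same bound.
\end{lemma}

\begin{proof}
W.o.p.\ every subinterval of $[0,L]$ of length $b$ contains sampling times of both assets. Given such times, the martingale sum $\sum_{I\subset U_m}\{X^\nu(I)^2-\int_I(\sigma^\nu)^2\}$ has $L^s$ norm at most $C_s\sqrt{b|U_m|}$, by Burkholder's inequality. The intervals $I\subset U_m$ cover $U_m$ up to length $2b$. By \eqref{eq:b}, $\sqrt{b/|U_m|}\le W^{-1/4+o(1)}$. So on an event $\Omega_0$ of overwhelming probability, all estimated weights are within $W^{-1/5}$ of the $w_m^d$.

The left side is then at most $W^{-1/5}\sum_m|S_m|$. Bound each of the at most $M$ terms by Lemma \ref{l:main} with a single nonzero weight. Use part (ii) with $x=k^2$ for the first claim, and part (i) for the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:contrast}]
Take $r=0$ and $d=d(\theta)$. By Lemmas \ref{l:main} and \ref{l:weights}, \eqref{eq:rho} and \eqref{eq:Gamma}, w.o.p.
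\[
\widehat\rho_j(\theta)=R\sqrt{(L-|\theta|)v_0}\,\phi_j(\theta-\theta_j)+\frac{Z(w^d)}{\sqrt{(L-|\theta|)v_0}}+o(\sqrt V).
\]
Since $|t\phi_j(t)|\lesssim1$, replacing $L-|\theta|$ by $L-|\theta_j|$ in the first term costs $O(\sqrt V/W)$.

Apply Lemma \ref{l:main}(ii) to the second term. If $p_1\le W^{-1/8}$, use \eqref{eq:s} and $x\lesssim V$. Otherwise $V\gtrsim W^{1/2}$, so $x=o(V)$, and $s(w^d)^2\lesssim V$ suffices. In both cases the second term has modulus at most $\sqrt{2x}+o(\sqrt V)$ outside an event of probability $4e^{-x}+O(W^{-3})$. As $V\asymp\cI_j$ and $e^{-x}\ge W^{-2}$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

(a) We may assume $\varepsilon\le1$. The function $\phi_j$ is $2\pi$-Lipschitz and $\phi_j(0)=1$. By Lemma \ref{A:mom},
\[
1-|\phi_j(t)|\gtrsim\int_\pi^{2\pi}(1-|\cos\lambda t|)\,d\lambda,
\]
so there is $c_0>0$ with $|\phi_j(t)|\le1-c_0$ for $|t|\ge1/40$. Put $\alpha=\{(2+\varepsilon/2)/(2+\varepsilon)\}^{1/2}$, and choose $\eta>0$ with $5\eta<c_0\wedge(1-\alpha)$. By \eqref{eq:rho} there is $C_\eta\ge1$ such that $|\phi_j(t)|\le\eta$ for $|t|>C_\eta$. We apply Theorem \ref{th:contrast} with $\eta$ in place of $\varepsilon$.

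At the $O(k)$ grid points within $C_\eta$ of $\theta_j$, take $x=\eta^2\log W$. With probability $1-O(kW^{-\eta^2})$, all errors at these points are at most $2\eta\sqrt{\cI_j}$. Then $|\widehat\rho_j|\ge(1-3\eta)\sqrt{\cI_j}$ at the grid point closest to $\theta_j$, and $|\widehat\rho_j|\le(1-c_0+2\eta)\sqrt{\cI_j}$ at those farther than $1/40$ from $\theta_j$.

At the other $O(kW)$ grid points, take $x=(1+\varepsilon/4)\log W$. With probability $1-O(kW^{-\varepsilon/4})$, all of them satisfy $|\widehat\rho_j|\le(\alpha+2\eta)\sqrt{\cI_j}$.

On these two events $|\widetilde\theta_j-\theta_j|\le1/40$, and hence $|\widehat\theta_j-\theta_j|\le1/8$.

\medskip
(b) Let $\mathcal D=\{d(\theta):|\theta-\theta_j|\le1/40\}$. This deterministic set has at most two elements, and it contains $\widetilde d=d(\widetilde\theta_j)$ with probability tending to one. For $d\in\mathcal D$ and $|t|\le1/8$, put
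\[
\mathcal E_d(t)=\widehat S_d(\theta_j+t)-R(L-|\theta_j|)\varrho(t).
\]
Since $V\to\infty$, Lemmas \ref{l:main} and \ref{l:weights} and \eqref{eq:Gamma} give $\|1_{\Omega_0}\mathcal E_d^{(r)}(t)\|_2=o(V)$, uniformly in $t$ and $r\le3$. The inequality $\sup|g|\lesssim\int(|g|+|g'|)$ on $[-1/8,1/8]$ yields
\begin{equation}\label{eq:unif}
\sup_{|t|\le1/8}|\mathcal E_d^{(r)}(t)|=o_p(V)\qquad(r\le2).
\end{equation}

For $|t|\le1/8$ and $\lambda\in\Lambda_0$ we have $\cos\lambda t\ge2^{-1/2}$. Hence $\varrho(t)\gtrsim a_1a_2$ and $-\varrho''(t)\gtrsim a_1a_2$, while $\varrho'(0)=0$. With probability tending to one, $\sgn(R)\widehat S_{\widetilde d}$ is therefore positive and strictly concave on $[\theta_j-1/8,\theta_j+1/8]$, and it has a critical point within $3/40$ of $\theta_j$. When $|\widetilde\theta_j-\theta_j|\le1/40$, this point lies in the interval searched in step 2, so it equals $\widehat\theta_j$. Thus, for some $\theta^*$ between $\theta_j$ and $\widehat\theta_j$,
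\begin{equation}\label{eq:taylor}
\widehat\theta_j-\theta_j=-\widehat S'_{\widetilde d}(\theta_j)\big/\widehat S''_{\widetilde d}(\theta^*),\qquad|\widehat S''_{\widetilde d}(\theta^*)|\gtrsim V .
\end{equation}
Apply Lemmas \ref{l:main} and \ref{l:weights} with $r=1$ and $\theta=\theta_j$. Since $\varrho'(0)=0$,
\begin{equation}\label{eq:score}
\widehat S'_d(\theta_j)=Z(w^d)+O_p(k^CVn_*^{-\gamma})+o_p(\sqrt V),\qquad Z(w^d)=O_p(\sqrt V).
\end{equation}

The factor $k^C$ in \eqref{eq:score} can be removed, because only a bound in probability at the single point $\theta_j$ is needed. It suffices to show that the left side of Lemma \ref{l:mean} has $L^1$ norm $\lesssim a_1a_2|U_m|n_*^{-\gamma}$. We refine the two steps of its proof.

For the first step we claim that, for fixed $\gamma'\in(\gamma,1/2)$,
\begin{equation}\label{eq:tail}
\|1_{\{|\cdot-u|>y\}}\bar Q_1\psi_u\|\lesssim a_1(y_0/y)^{\gamma'}\qquad(y\ge y_0:=W/n_*),
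\end{equation}
and likewise for $\bar Q_2\chi_u$, with $a_2$ and centre $u+\theta$. Let $g\in\mathcal B$ have Fourier transform $(\lambda/\lambda_h)A_1^*\cF\psi$. If $h=0$, then $\bar Q_1\psi_u=g(\cdot-u)$. If $h>0$, then $\bar Q_1\psi_u$ is the step function that agrees with $g(\cdot-u)$ at the midpoints of the lattice intervals; indeed, by Lemma \ref{A:proj} the two step functions have the same Fourier transform on $[-\pi/h,\pi/h]$. Differentiating under the expectation in \eqref{eq:A} gives $|(A_1^*)'|\lesssim p_1E[\ell_1\wedge1]\le p_1\wedge1\lesssim a_1y_0$ on $\Lambda_0$. Also $\cF\psi$ has total variation at most $4$. So $\cF g$ has supremum $\lesssim a_1$ and total variation $\lesssim a_1y_0$, whence $\|\cF g(\cdot+s)-\cF g\|^2\lesssim a_1^2y_0|s|$. Averaging over $|s|\le4/y$ and using Plancherel's identity gives $\int_{|t|>y/2}g^2\lesssim a_1^2y_0/y$. The same bound holds for $g'$. Bounding each midpoint value by the local $L^2$ norms of $g$ and $g'$ proves \eqref{eq:tail}. The proof for asset 2 is identical.

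Since $Eg_u^1$ differs negligibly from $\bar Q_1\psi_u$, it satisfies \eqref{eq:tail} for $y_0\le y\le b$. Split it into its restrictions to $\{|\cdot-u|\le y_0\}$ and to the sets $\{2^{i-1}y_0<|\cdot-u|\le2^iy_0\}$, $i\ge1$. On each piece, freeze $\sigma^1$ at the leftmost point of the support, apply \eqref{eq:bdg}, and then replace the frozen value by $\sigma^1_u$. This gives
\[
\|X^1[Eg^1_u]-\sigma^1_uB^1[Eg^1_u]\|_2\lesssim\sum_{i\ge0}(2^iy_0/W)^\gamma a_12^{-i\gamma'}\lesssim a_1n_*^{-\gamma},
\]
and similarly for asset 2. So $X^1[Eg^1_u]X^2[Eg^2_u]$ is within $O(a_1a_2n_*^{-\gamma})$ of $\sigma^1_u\sigma^2_{u+\theta_j}Y(u)$ in $L^1$, and here $EY(u)=R\varrho'(0)=0$.

For the second step, run the bisection argument in $L^2$, with $\sigma^1_u\sigma^2_{u+\theta_j}$ in place of $c(u)$. The generation with pieces of length $y$ contributes $\lesssim a_1a_2|U_m|W^{-\gamma}y^{\gamma-1/2}$, and these bounds sum geometrically.

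Hence \eqref{eq:score} holds without $k^C$. Together with \eqref{eq:taylor} and \eqref{eq:b}, this proves (b).

\medskip
(c) If $p_1$ were bounded below along a subsequence, then $\cI_j\asymp W$ there, contrary to the hypothesis. So $p_1\to0$. The hypothesis also gives $Vn_*^{-\gamma}=o(\sqrt V)$. Hence $\widehat S'_d(\theta_j)=Z(w^d)+o_p(\sqrt V)$ for $d\in\mathcal D$.

If $\mathcal D=\{d,d'\}$, then $w^d_m-w^{d'}_m=O(M^{-\gamma})$ for all but a bounded number of $m$. Lemmas \ref{l:gauss} and \ref{l:main}(i) then give $Z(w^d)-Z(w^{d'})=o_p(\sqrt V)$. So we may replace $\widetilde d$ by a deterministic element of $\mathcal D$. By \eqref{eq:s} and Lemma \ref{l:main}(iii),
\[
\widehat S'_{\widetilde d}(\theta_j)\big/\sqrt{(L-|\theta_j|)v_1}\to^dN(0,1).
\]
By (b), $\theta^*-\theta_j\to^p0$. Then \eqref{eq:approx}, \eqref{eq:rho} and \eqref{eq:unif} give $\widehat S''_{\widetilde d}(\theta^*)=-(1+o_p(1))R(L-|\theta_j|)v_1$. The claim follows from \eqref{eq:taylor}.\qed

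\subsection{Proof of Theorem \ref{th:lower}}

No intervals are discarded in this subsection. Let $F_\theta$ be the Fourier multiplier with symbol $e^{-i\theta\lambda}1_{\Lambda_0}$. Given the sampling times, the standardized returns are centred Gaussian with covariance
\[
\Sigma_\theta=\mathrm{Id}+\sD_\theta,\qquad\sD_\theta=\begin{pmatrix}0&\sC_\theta^\top\\ \sC_\theta&0\end{pmatrix},\qquad\sC_\theta(J,I)=R\langle F_\theta e_I,e_J\rangle .
\]
Here $I\in\Pi^1$ and $J\in\Pi^2$ range over the intervals contained in $[0,L]$. The operator norm of $\sC_\theta$ is at most $|R|$. Write $\sC^{(r)}_\theta=\partial^r_\theta\sC_\theta$, let $\|\cdot\|_{S_p}$ be the Schatten norms, and put
\[
\Xi_\theta=\sum_{I,J}|\sC_\theta(J,I)|\sqrt{\omega(|I|)\omega(|J|)},\qquad\Upsilon=\sum_I\omega(|I|).
\]

\begin{lemma}\label{l:matrix}
Let $V\gtrsim k$, $|\theta|\le\delta W$ and $r\in\{0,1\}$.

{\rm(i)} $E\|\sC^{(r)}_\theta\|_{S_2}^2\le(1+o(1))R^2(L-|\theta|)v_r$ and $E\,\Xi_\theta\lesssim kV$.

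{\rm(ii)} $\Var(\|\sC_\theta\|^2_{S_2})\lesssim V$.

{\rm(iii)} If $y=\log(1/p_1)\ge2$, then $E\|\sC^{(r)}_\theta\|_{S_4}^4\lesssim Vy^{-1}\log y$.

{\rm(iv)} $\int_{\mathbb R}\{\tr(\sC_\theta^\top\sC_{\theta'})\}^2d\theta'\le\Xi_\theta^2$ and $\int_{\mathbb R}\|\sC_\theta^\top\sC_{\theta'}\|_{S_2}^2d\theta'\le\Upsilon\|\sC_\theta\|_{S_2}^2$.
\end{lemma}

\begin{proof}
(i) The functions with Fourier transforms $(i\lambda)^s1_{\Lambda_0}$, $s=-2,-1,0,1$, are $O(1/(1+|t|))$. Each entry of $\sC_\theta^{(r)}$ is a normalized double integral of one of them over $I\times J$. Integrate exactly over an interval longer than one, and bound the integrand over a shorter one. This gives
\begin{equation}\label{eq:entry}
|\sC^{(r)}_\theta(J,I)|\lesssim\sqrt{\omega(|I|)\omega(|J|)}\sum_{s\in\partial I,\ t\in\partial J}\frac1{1+|t-s-\theta|}.
\end{equation}
Integrating against the intensity measures \eqref{eq:mu} and using Lemma \ref{A:mom} bounds $E\,\Xi_\theta$.

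For the Schatten norm, consider first the pairs with $|\inf J-\inf I-\theta|\le W^{0.9}$. For these, $\inf I$ lies in a fixed interval of length at most $L-|\theta|+W^{0.9}$. For fixed $I$, the expected sum of the squared entries over all $J\in\Pi^2$ is $\frac{R^2}{2\pi}\int_{\Lambda_0}\lambda^{2r}A_2|\cF e_I|^2$, by Lemma \ref{A:proj}. These pairs thus contribute at most $R^2(L-|\theta|+W^{0.9}+1)v_r$. The other pairs with $|I|\vee|J|\le W^{0.8}$ contribute $O(VW^{-0.9})$, by \eqref{eq:entry}. The expected number of longer intervals is negligible by \eqref{eq:b}, and every row and column has bounded norm.

(ii) Write $\|\sC_\theta\|_{S_2}^2=\sum_IG(I)$ with $G(I)=\sum_J\sC_\theta(J,I)^2\le1$, and put $G(I)=0$ for $I\not\subset[0,L]$. For fixed $I$, Lemma \ref{A:proj} gives $E[G(I)^2]\le E[G(I)]\lesssim a_2\omega(|I|)$. By Lemma \ref{A:var}, the expected variance given $\Pi^2$ is $\lesssim V$. The expectation given $\Pi^2$ has the form $\sum_{J\subset[0,L]}G'(J)$, with deterministic $0\le G'(J)\le1\wedge Ca_1\omega(|J|)$. Its variance is $\lesssim V$ by the same lemma.

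(iii) Split the columns according to whether $|I|\ge y$. A function $g\in\mathcal B$ has a primitive $g_1\in\mathcal B$ with $\|g_1\|\le\|g\|$. If $|I|\ge1$, the value of $g_1^2$ at an endpoint of $I$ is $\lesssim\int_I(g_1^2+g^2)$. Hence
\[
\sum_{|I|\ge y}\langle e_I,g\rangle^2\lesssim\|g\|^2/y,
\]
so the matrix of long columns has squared operator norm $\lesssim1/y$. The matrix of short columns has bounded operator norm. By Lemmas \ref{A:mom} and \ref{A:proj}, its expected squared $S_2$ norm is $\lesssim Wa_2p_1^2\log y\asymp Vy^{-1}\log y$. Apply $\|\cdot\|_{S_4}^4\le\|\cdot\|_{\rm op}^2\|\cdot\|_{S_2}^2$ to both matrices.

(iv) On $\Lambda_0$ we have $|\cF e_I|^2\le\omega(|I|)$. So the function $\theta'\mapsto\tr(\sC_\theta^\top\sC_{\theta'})$ has spectrum in $\Lambda_0$, with Fourier transform bounded by $\Xi_\theta$. Plancherel's identity gives the first inequality. It also gives $\int\langle F_{\theta'}e_I,g\rangle^2d\theta'\le\omega(|I|)\|g\|^2$ for every real $g\in L^2$. Therefore $\int|\sC_{\theta'}^\top x|^2d\theta'\le\Upsilon|x|^2$ for every vector $x$. Sum this over the columns $x$ of $\sC_\theta$.
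\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
(a) We may assume $\varepsilon<1$. Data with lower intensities are obtained by independent thinning, which cannot increase total variation. Replace $(p_1,p_2)$ by $(p_1\vee p,p_2\vee p)$. At $p=1$ we have $V\asymp W$, so by continuity some $p\in[0,1]$ gives $\sup_\Theta\cI_j=(2-\varepsilon)\log W$. We may therefore assume this equality. Then $V\asymp k$ and $a_1^2\lesssim k/W$, so $\log(1/p_1)\asymp k$ by \eqref{eq:b}. After rescaling, $|\Theta|\asymp W$.

Call $\theta\in\Theta$ \emph{good} if
\[
\|\sC_\theta\|_{S_2}^2\le(2-\varepsilon/2)\log W,\qquad\|\sC_\theta\|_{S_4}^4\le\sqrt k,\qquad\Xi_\theta\le k^3,\qquad\Upsilon\le kWa_1 .
\]
This property depends only on the sampling times. Since $E\Upsilon\lesssim Wa_1$, Lemma \ref{l:matrix} and the inequalities of Markov and Chebyshev show that each $\theta$ is good with probability $1-o(1)$, uniformly in $\theta$.

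Let $\cL_\theta=dP_\theta/dP_\varnothing$. Under $P_\theta$ and given the sampling times, $\log\cL_\theta$ has the law of $-\frac12\log\det\Sigma_\theta+\frac12Y^\top\sD_\theta Y$, with $Y$ standard normal. Its variance is $\|\sC_\theta\|_{S_2}^2$. Its mean is
\[
-\tfrac12\log\det(\mathrm{Id}-\sC_\theta^\top\sC_\theta)\le\tfrac12\|\sC_\theta\|_{S_2}^2+\frac{\|\sC_\theta\|_{S_4}^4}{1-R^2}.
\]
Define
\[
\cL^*_\theta=\cL_\theta\,1\{\theta\text{ is good},\ \cL_\theta\le W^{1-\varepsilon/8}\},\qquad\cL^*=\frac1{|\Theta|}\int_\Theta\cL_\theta^*\,d\theta .
\]
Chebyshev's inequality gives $E_\varnothing[\cL^*]\to1$.

We turn to the second moment. Since $\Sigma_\theta<2\,\mathrm{Id}$, the matrix $\Sigma_\theta^{-1}+\Sigma_{\theta'}^{-1}-\mathrm{Id}$ is positive definite. A Gaussian integral and the series for the log-determinant give
\begin{equation}\label{eq:second}
E_\varnothing[\cL_\theta\cL_{\theta'}\mid\Pi^1,\Pi^2]=\frac1{\det(\mathrm{Id}-\sC_\theta^\top\sC_{\theta'})}\le\exp\Big\{\tr(\sC_\theta^\top\sC_{\theta'})+\frac{\|\sC_\theta^\top\sC_{\theta'}\|_{S_2}^2}{1-R^2}\Big\}.
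\end{equation}
Fix the sampling times and a good $\theta$. We average the conditional expectation of $\cL^*_\theta\cL^*_{\theta'}$ over $\theta'\in\Theta$, dividing the good $\theta'$ into three sets.
\begin{itemize}
\item Those with $|\tr(\sC_\theta^\top\sC_{\theta'})|>1/k$ have measure at most $k^8$, by Lemma \ref{l:matrix}(iv). The truncation bounds the conditional expectation by $W^{1-\varepsilon/8}$. This set contributes $O(k^8W^{-\varepsilon/8})$.
\item Among the others, those with $\|\sC_\theta^\top\sC_{\theta'}\|_{S_2}^2>1/k$ have measure $\lesssim k^3Wa_1\lessapprox W^{1/2}$, by the same lemma. For them, $\|\sC_\theta^\top\sC_{\theta'}\|_{S_2}^2\le\|\sC_\theta\|_{S_4}^2\|\sC_{\theta'}\|_{S_4}^2\le\sqrt k$, so \eqref{eq:second} is at most $W^{o(1)}$. This set contributes $o(1)$.
\item On the remaining set, \eqref{eq:second} is at most $1+O(1/k)$.
\end{itemize}
Hence $E_\varnothing[(\cL^*)^2]\le1+o(1)$, and $\cL^*\to1$ in $L^2(P_\varnothing)$. The likelihood ratio of the mixture dominates $\cL^*$ and has mean one, so it converges to one in $L^1(P_\varnothing)$. This is the first claim.

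For the second claim, return to the original time unit. Divide $\Theta$ into a fixed number of intervals $\Theta_l$ of equal length $\eta'$, and apply the first claim to each of them. The average success probability is at most
\[
\sum_l\frac{\eta'}{|\Theta|}P_\varnothing\big(\operatorname{dist}(\check\theta,\Theta_l)\le\eta\big)+o(1)\le\frac{2\eta+2\eta'}{|\Theta|}+o(1).
\]
Let $\eta'\to0$. Consistency at every point of $\Theta$ would make the average tend to one by dominated convergence, which is impossible for $\eta<|\Theta|/2$.

(b) Given the sampling times, the Fisher information for $\theta$ is
\[
\tfrac12\tr\{(\Sigma_\theta^{-1}\sD'_\theta)^2\}\le\tfrac12\|\Sigma_\theta^{-1}\sD'_\theta\|_{S_2}^2,
\]
where $\sD'_\theta=\partial_\theta\sD_\theta$. Since $\Sigma_\theta^{-1}=\mathrm{Id}-\Sigma_\theta^{-1}\sD_\theta$,
\[
\|\Sigma_\theta^{-1}\sD'_\theta\|_{S_2}\le\sqrt2\,\|\sC^{(1)}_\theta\|_{S_2}+\frac{\|\sD_\theta\|_{S_4}\|\sD'_\theta\|_{S_4}}{1-|R|}.
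\]
By Lemma \ref{l:matrix}(iii), the last term has second moment $o(V)$. By part (i) of that lemma, the expected information is at most $(1+o(1))R^2(L-|\theta|)v_1$. In the original time unit this is $(1+o(1))\cJ$, uniformly on the interval $|\theta-\vartheta|\le z/\sqrt\cJ$.

The van Trees inequality \cite{GL} bounds the Bayes quadratic risk from below by the reciprocal of the sum of the prior's Fisher information and the prior average of the model's Fisher information. Take the prior proportional to $\cos^2(\pi\sqrt\cJ(\theta-\vartheta)/(2z))$ on the above interval; its information is $\pi^2\cJ/z^2$. Apply the inequality to the smooth Gaussian family given the sampling times, and then use Jensen's inequality. The Bayes risk is at least $\{\cJ(1+o(1)+\pi^2/z^2)\}^{-1}$. Finally, the projection of $\check\theta$ onto the interval has squared error at most $(\check\theta-\theta)^2\wedge(4z^2/\cJ)$, which gives the claim.
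\end{proof}

\subsection{Proof of Corollary \ref{cor}}

If $p_\nu\to0$, then \eqref{eq:A} gives $A_\nu(\lambda)\sim2p_\nu^2\log(1/p_\nu)/\lambda^2$, uniformly on $\Lambda_0$. Since $\int_\pi^{2\pi}\lambda^{-4}d\lambda=7/(24\pi^3)$, in the original units
\[
\cI_j\sim\frac{7R_j^2(T-|\theta_j|)}{6\pi^4}\,\frac{n^4}{W^3}\log^2\frac Wn\qquad(n/W\to0).
\]
For $n=tn_c$ with fixed $t>0$ we have $\log(W/n)\sim\frac14\log W$, and hence $\cI_j\sim2t^4\log W$. As $\Phi$ is decreasing, $\cI_j$ is increasing in $n$. The two claims now follow from Theorem \ref{th:main}(b) and from Theorem \ref{th:lower}(a) with a sufficiently small interval $\Theta$ around $\theta_j$.\qed

\appendix
\numberwithin{equation}{section}

\section{Appendix: Properties of the sampling schemes}

We work in the rescaled unit with one asset, and drop the index $\nu$. Let $\fm$ be Lebesgue measure if $h=0$, and $h$ times counting measure on $h\mathbb Z$ otherwise. In both cases the intervals $I=(s,s+l]$ of $\Pi$ have intensity measure
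\begin{equation}\label{eq:mu}
\mu(dI)=p\,\fm(ds)\,P(\ell\in dl).
\end{equation}
Each moment of $p\ell$ is bounded uniformly in $p$ and $h$. If $p\le1$, then $ph\le1/2$, and therefore
\begin{equation}\label{eq:dens}
P(\ell\in dl)\le2pe^{-pl}\,\fm(dl)\qquad(l>0).
\end{equation}

\begin{lemA}\label{A:mom}
The second equality in \eqref{eq:A} holds. On $\Lambda_0$ we have $A\asymp a$ and $|A'|\lesssim a$. Moreover,
\[
pE[(1+p\ell)^2\omega(\ell)]\lesssim a,\qquad p\big(E[(1+p\ell)\sqrt{\omega(\ell)}]\big)^2\lesssim p^2\wedge1,
\]
and $pE[\omega(\ell);\ell<y]\lesssim p^2\log y$ for $p\le1$ and $y\ge2$.
\end{lemA}

\begin{proof}
The equality follows from the identities
\[
\int_0^\infty\frac{2(1-\cos\lambda l)}{l}e^{-pl}dl=\log\Big(1+\frac{\lambda^2}{p^2}\Big),\qquad
\sum_{l\ge1}\frac{2(1-\cos lx)}{l}t^l=\log\Big(1+\frac{4t\sin^2(x/2)}{(1-t)^2}\Big),
\]
with $t=1-ph$ and $x=\lambda h$. On $\Lambda_0$ we have $|\lambda_h|\asymp1$ and $|d\lambda_h/d\lambda|\le1$. The argument of $\Phi$ is $\asymp p^{-2}$ if $p\le1$ and is bounded if $p\ge1$, so $A\asymp a$. The bound on $A'$ follows from $|y\Phi'(y)|\le\Phi(y)$. The remaining estimates follow by integrating \eqref{eq:dens} if $p\le1$, and from $\omega(\ell)\le\ell$ if $p\ge1$.
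\end{proof}

\begin{lemA}\label{A:proj}
Let $Q$ be the projection onto the closed span of the $e_I$ with $I\in\Pi$ and $|I|\ge y$, where $y\ge0$. Put $\bar Q=E[Q]$ and $A^*=pE[|\cF e_{(0,\ell]}|^2;\ell\ge y]$. For $g\in\mathcal B$ we have $\cF(\bar Qg)=A^*\cF g$ on $[-\pi/h,\pi/h]$, and
\[
\int\langle e_{(s,s+l]},g\rangle^2\,\fm(ds)\le\omega(l)\|g\|^2,\qquad E\|Qg\|^2\lesssim a\|g\|^2,\qquad\|\bar Qg\|\lesssim a\|g\| .
\]
\end{lemA}

\begin{proof}
The function $s\mapsto\langle e_{(s,s+l]},g\rangle$ has Fourier transform $\cF g\,\overline{\cF e_{(0,l]}}$. By the sampling theorem, the product of two $L^2$ functions with spectrum in $[-\pi/h,\pi/h]$ has the same integral under $\fm$ as under Lebesgue measure. Since $|\cF e_{(0,l]}|^2\le\omega(l)$ on $\Lambda_0$, the first inequality follows. Together with \eqref{eq:mu}, the same fact gives
\[
\langle\bar Qg,g'\rangle=\frac1{2\pi}\int A^*\,\cF g\,\overline{\cF g'}\,d\lambda
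\]
for every $g'$ with spectrum in $[-\pi/h,\pi/h]$. This proves the identity and, as $A^*\le A$, the second inequality. It proves the third when $h=0$. If $h>0$, then $\bar Qg$ is constant between lattice points, so $|\cF(\bar Qg)|$ is $|\lambda_h/\lambda|$ times a $2\pi/h$-periodic function. Hence $[-\pi/h,\pi/h]$ carries at least a fraction $4/\pi^2$ of its squared norm, and the third inequality follows.
\end{proof}

\begin{lemA}\label{A:var}
Let $G(I)$ be a measurable real random field, independent of $\Pi$, with $\int(\|G(I)\|_2+\|G(I)\|_2^2)\,\mu(dI)<\infty$. Suppose that $\int E[G((s,s+l])^2]\,\fm(ds)\le\Gamma(l)^2$, with $\Gamma\ge0$. Put $v=E[\Var(\sum_{I\in\Pi}G(I)\mid G)]$. Then
\[
\Big|v-E\sum_{I\in\Pi}G(I)^2\Big|\le2p\big(E[(1+p\ell)\Gamma(\ell)]\big)^2,\qquad v\le3pE[(1+p\ell)^2\Gamma(\ell)^2].
\]
If $\Gamma^2=y\omega$ for a constant $y$, the two bounds are $\lesssim y(p^2\wedge1)$ and $\lesssim ya$, respectively.
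\end{lemA}

\begin{proof}
Two intervals of $\Pi$ are equal, or adjacent, or have disjoint closures. On pairs with disjoint closures the pair intensity is $\mu\otimes\mu$, by independence. Adjacent pairs $(s-l,s]$, $(s,s+l']$ have intensity $p\,\fm(ds)P(\ell\in dl)P(\ell\in dl')$. So $v-E\sum_IG(I)^2$ is the contribution of adjacent pairs, in both orders, minus the $\mu\otimes\mu$ integral of $E[G(I)G(I')]$ over pairs whose closures meet.

By the Cauchy--Schwarz inequality, the first part has modulus at most $2p(E\Gamma(\ell))^2$. In the second part, the difference of the left endpoints ranges over a set of $\fm$-measure $l+l'+h\le2(l+l')$. So its modulus is at most $4p^2E[\ell\Gamma(\ell)]E[\Gamma(\ell)]$. This proves the first inequality. The second follows because $E\sum_IG(I)^2\le pE[\Gamma(\ell)^2]$. The last statement follows from Lemma \ref{A:mom}.
\end{proof}

\begin{lemA}\label{A:decor}
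Let $Q$ be the projection of Lemma \ref{A:proj} with $y=0$. For every $g\in\mathcal B$ and every deterministic interval $I$,
\[
E\langle Fe_I,Qg\rangle^2\lesssim\frac{a\|g\|^2}{\log(e+|I|)}.
\]
\end{lemA}

\begin{proof}
Put $l=|I|$. For $l\le2$ the claim follows from $E\|Qg\|^2\lesssim a\|g\|^2$, so let $l>2$. By Lemma \ref{A:proj}, the mean of $\langle Fe_I,Qg\rangle$ is $O(al^{-1/2}\|g\|)$. It remains to bound the variance.

The $L^s$ norm of $\cF e_I$ is $C_s|I|^{1/2-1/s}$ for $s>1$. H\"older's inequality with exponents $4$ and $4/3$, used in either order, gives
\[
\langle Fe_I,e_J\rangle^2\lesssim\omega(|J|/l)^{1/2}.
\]
Apply Lemma \ref{A:var} to $G(J)=\langle Fe_I,e_J\rangle\langle e_J,g\rangle$, and use Lemma \ref{A:proj}. The variance is $\lesssim t\|g\|^2$, where
\[
t=pE[(1+p\ell)^2\omega(\ell)\,\omega(\ell/l)^{1/2}].
\]
If $p\le l^{-1/8}$, then \eqref{eq:dens} gives
\[
t\lesssim p^2\int_{(0,\infty)}x^{-1}\omega(x/l)^{1/2}\,\fm(dx)\lesssim p^2\lesssim a/\log l .
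\]
If $p>l^{-1/8}$, then $a\gtrsim l^{-1/4}$. Since $\omega(\ell)\sqrt\ell\le\ell$, we get $t\lesssim l^{-1/2}\lesssim al^{-1/4}$.
\end{proof}

\end{document}
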